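# THE PRICE OF PRIORITIES: FLOW-CUT GAPS IN NESTED UNDIRECTED GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the priority multicut problem we are given nested undirected graphs, and each request pair must be disconnected in its own graph. For a single graph the worst-case integrality gap is logarithmic. With priorities, the known upper bound has the additional $\log\log$ factor of Seymour's recursive region growing. We show that, for $n$-vertex instances with at most $\log n$ priority levels, the worst-case gap is
$$\log n\cdot(\log\log n)^{1/2+o(1)}.$$
The lower bound is $\Omega(\log n\sqrt{\log\log n}/(\log\log\log n)^{3/2})$, and it rests on an isoperimetric inequality for nested partitions of a torus. The upper bound, which is existential, is $O(\log n\,(\sqrt{\log\log n}+\log\log 2T))$ for $T$ levels. We also prove that the flow-cut gap for *concurrent* priority flows with $k$ requests can be $\Omega(\log^2k)$ on $O(k)$ vertices. This is within a $\log\log k$ factor of the upper bound of Antoniadis et al.

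**Key words.** multicommodity flow, multicut, integrality gap, region growing, low-diameter decomposition

**AMS subject classifications.** 68Q25, 05C21

## 1. Introduction

A virtual circuit that is never rerouted can use only the links that were switched on when it was set up. To analyze online energy-efficient routing under this restriction, Antoniadis et al. [2] introduced *priority* flows and cuts. They proved a polylogarithmic flow-cut gap and asked for better upper or lower bounds. We give both.

**The Priority Multicut Problem.** The input consists of undirected multigraphs $G(1)\subseteq\dots\subseteq G(k)$ on $n$ vertices and requests $(s_i,t_i)$, $i\in[k]$. An edge set $Q$ *separates* request $i$ if $G(i)\setminus Q$ has no $s_i$–$t_i$ path. We seek a smallest $Q$ that separates every request.

The LP relaxation chooses lengths $z_e\ge0$ of minimum sum, subject to $s_i$ and $t_i$ being at distance at least $1$ in $G(i)$. Its value is the maximum total flow when request $i$ is confined to $G(i)$. The *gap* is the ratio of the two optima. The number $T$ of distinct graphs in the sequence is the number of *levels*.

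**Why should priorities matter?** With one level, the worst-case gap is $\Theta(\log k)$ [8]. With several levels, a cluster of small diameter in one graph may have large diameter in the next smaller graph, and must be cut again. The bound $O(\log k\log\log k)$ of [2] controls these repeated cuts by Seymour's method [19, 7]. That method leaves a $\log\log$ factor in many problems, and in several undirected ones the factor has later been removed. We show that here it cannot be removed, although with few levels about half of its exponent can.

**Relation to Concurrent Flows.** Suppose that each request has a demand. The *concurrent priority flow value* is the largest fraction of all demands that can be routed together under unit edge capacities. The *sparsity* of $Q$ is $|Q|$ divided by the demand that it separates. The minimum sparsity is at most $O(\log k\log n\log\log k)$ times the flow value [2].

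### 1.1. Our Results

THEOREM 1.1. *For every sufficiently large $n$, there is an $n$-vertex priority multicut instance with at most $\log n$ levels, at most $n^2$ requests, and gap*
$$\Omega\!\left(\frac{\log n\,\sqrt{\log\log n}}{(\log\log\log n)^{3/2}}\right).$$

The same lower bound applies to low-diameter decompositions that are only refined as edges are deleted, even if all deletions are known beforehand (Corollary 5.5).

THEOREM 1.2. *Every $n$-vertex priority multicut instance with $T$ levels has gap*
$$O\big(\log n\,(\sqrt{\log\log n}+\log\log 2T)\big).$$

Thus the worst-case gap is $\log n\,(\log\log n)^{1/2+o(1)}$ whenever the allowed number of levels lies between $\log n$ and $\exp\exp\sqrt{\log\log n}$. For unrestricted $T$, the exponent remains between $1/2$ and $1$. Theorem 1.2 is structural, and we do not claim a polynomial-time rounding algorithm.

THEOREM 1.3. *For infinitely many $k$, there are instances with $k$ unit demands, $O(k)$ vertices and $O(\log k)$ levels in which the minimum sparsity is $\Omega(\log^2k)$ times the concurrent priority flow value.*

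The corresponding ratio for one level is $O(\log k)$ [14]. So both logarithms in the bound of [2] are necessary.

### 1.2. Our Techniques

Cutting a component at a cost proportional to the entropy gained leaves *lopsided expanders*, whose diameter bound contains a factor $\log\log n$ [4]. We prove that their *typical* distance contains only a factor $\sqrt{\log\log n}$. The proof connects random vertices by a random walk and halves the walk's rate $O(\log\log n)$ times. Each halving adds the same amount to a potential that controls the square of the distance.

The lower bound uses a product of subdivided expanders, indexed by a tree with $K$ levels. Priorities reveal the factors in preorder. Each edge moves in many factors at once, in directions that a path can hardly steer. Crossing half of the factors on a root-to-leaf chain then takes about $\sqrt K$ times as long as crossing one. A multicut must break up many factors on every chain.

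The difficulty is to show that these costs add. Without priorities they do not: oblique walls can cut $N$ directions for $\sqrt N$ times the price of one [18, 12]. We prove that in a *nested* partition they add up to a factor $\log K$. The reason is that a short random curve can slide along walls that are only slightly oblique, while very oblique walls have extra area.

### 1.3. Related Work

Seymour's recursion is used for spreading metrics [7], hierarchical clustering [1] and directed low-diameter decompositions [4]. Haeupler et al. [9] raise the possibility that its loss is necessary in directed graphs. A recent preprint [10] obtains a purely logarithmic bound for probabilistic spanning trees. Decompositions under edge deletions are studied in [5]. We know of no earlier superlogarithmic lower bound for priority cuts.

Our upper bound uses the lopsided expanders and the potential argument of Bringmann et al. [4]. Its path functional comes from the theory of Schrödinger bridges [13], and the formula involving $\cosh$ is standard for jump processes [16]. The lower bound uses expander replacement as in [17]. The loss of one logarithm per scale in Theorem 1.3 parallels lower bounds for online tree embeddings [3].

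## 2. Preliminaries

The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\mathrm{TV}$ for total variation distance, $\mathrm{KL}$ for relative entropy and $I(\cdot;\cdot)$ for mutual information. The volume of a vertex set is its degree sum. Standard probabilistic inequalities are collected in Appendix A.

We use three facts about expanders [11, 15].

* **(E1)** There are constants $d,\alpha>0$ such that $d$-regular multigraphs of edge expansion at least $\alpha$ exist in every size.
* **(E2)** Assign a probability distribution to each vertex of a bounded-degree expander. The mean TV distance over independent vertex pairs is at most $C$ times the mean over edges.
* **(E3)** For all large $m$ there is an $18$-regular bipartite graph with $\Theta(m)$ vertices, girth $\Omega(\log m)$ and second eigenvalue at most $2\sqrt{17}$. Deleting a perfect matching from it leaves an expander.

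## 3. Upper Bound for Priority Multicut

DEFINITION 3.1 ([4]). *A connected multigraph of volume $w$ is a $\varphi$-lopsided expander if*
$$|\delta(S)|\ge\varphi\,\mathrm{vol}(S)\ln\big(w/\mathrm{vol}(S)\big)\quad\text{whenever }0<\mathrm{vol}(S)\le w/2.$$

THEOREM 3.2. *Let $m$ be large and $\varphi\le1/\ln^2m$. In a $\varphi$-lopsided expander of volume $w\le m$, two independent vertices drawn from $\mu=\deg/w$ have expected distance $O(\sqrt{\log\log m}/\varphi)$.*

### 3.1. Typical Distances in Lopsided Expanders

For a probability density $f$ with respect to $\mu$, put
$$\mathrm{Ent}(f)=\mathbb E_\mu[f\ln f],\qquad \mathcal F(f)=\frac1w\sum_{uv\in E}\big(\sqrt{f(u)}-\sqrt{f(v)}\big)^2.$$
The homogeneous extension of $\mathrm{Ent}$ is subadditive. So $\mathrm{Ent}(f)$ is at most the integral of $\mu(S)\ln(1/\mu(S))$ over the level sets $S$ of $f$. Definition 3.1, applied to $S$ or its complement, and Cauchy–Schwarz give
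$$\mathrm{Ent}(f)\le\frac{2}{\varphi w}\sum_{uv\in E}|f(u)-f(v)|\le\frac3\varphi\sqrt{\mathcal F(f)}.\tag{3.1}$$

A *leg* is the law of a Markov jump process on the graph during $[0,1]$, with positive initial law and continuous positive rates, reweighted by a positive function of its two endpoints. Let $f_t$ be its density at time $t$. Let $a_{uv}(t)/w$ be its expected jump rate along the arc $uv$, and put $\theta_{uv}=\sqrt{f_t(u)f_t(v)}$.

Let $R_\kappa$ be the stationary random walk of rate $\kappa$, and define
$$H_\kappa(P)=\mathrm{KL}(P\|R_\kappa)-\tfrac12\mathrm{Ent}(f_0)-\tfrac12\mathrm{Ent}(f_1).$$
Girsanov's formula and Jensen's inequality give
$$\mathrm{KL}(P\|R_\kappa)\ge\mathrm{Ent}(f_0)+\int_0^1\frac1w\sum_{\text{arcs }uv}\Big(a_{uv}\ln\frac{a_{uv}}{\kappa f_t(u)}-a_{uv}+\kappa f_t(u)\Big)dt.$$
Since $\frac d{dt}\mathrm{Ent}(f_t)=\frac1w\sum a_{uv}\ln(f_t(v)/f_t(u))$, this becomes
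$$H_\kappa(P)\ge\int_0^1\Big[\kappa\mathcal F(f_t)+\frac1w\sum_{\text{arcs}}\Big(a\ln\frac a{\kappa\theta}-a+\kappa\theta\Big)\Big]dt.\tag{3.2}$$
Equality holds if $P$ is Markov.

LEMMA 3.3. *Let $P$ be a leg, $\kappa>0$ and $F=\int_0^1\mathcal F(f_t)\,dt$. There is a Markov leg $\tilde P$ with the same one-time marginals such that*

1. $\kappa H_\kappa(\tilde P)\le4\kappa H_{4\kappa}(P)-15\kappa^2F$;
2. *under $\tilde P$, both $I(X_0;X_{1/2})$ and $I(X_1;X_{1/2})$ are at most $\gamma:=9/(\kappa\varphi^2)+\sqrt{18F}/\varphi$.*

*Proof.* Keep every net current $j=a_{uv}-a_{vu}$, which preserves the marginals. Subject to this, minimize the two arc terms of each edge in (3.2). The minimizer has $a_{uv}a_{vu}=\kappa^2\theta^2$, and these rates define $\tilde P$. The minimum, multiplied by $\kappa$, equals
$$\sup_\xi\big\{j\xi-2\theta\kappa^2(\cosh(\xi/\kappa)-1)\big\}.$$
This is nondecreasing in $\kappa$, which proves part 1.

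Let $G(t)=I(X_0;X_t)$, and let $f_tg$ be the density of $X_t$ given $X_0$. Thus $\mathbb Eg(u)=1$ for each $u$. Differentiating, and using $a_{uv}+a_{vu}\ge2\kappa\theta_{uv}$, we get
$$\begin{aligned}-G'&=\frac1w\sum_{\text{arcs}}a_{uv}\,\mathbb E\Big[g(u)\ln\frac{g(u)}{g(v)}-g(u)+g(v)\Big]\\&\ge\frac{2\kappa}w\sum_{uv\in E}\theta_{uv}\,\mathbb E\big(\sqrt{g(u)}-\sqrt{g(v)}\big)^2=2\kappa\big(\mathbb E\mathcal F(f_tg)-\mathcal F(f_t)\big).\end{aligned}$$
Since $G\le\mathbb E\,\mathrm{Ent}(f_tg)$, inequality (3.1) yields $-G'\ge2\kappa(\varphi^2G^2/9-\mathcal F(f_t))$.

Suppose $G_*=G(1/2)>0$. Divide by $G^2$ and integrate over $(0,1/2]$, where $G\ge G_*$. This gives $1/G_*\ge\kappa\varphi^2/9-2\kappa F/G_*^2$, and hence $G_*\le\gamma$. Time reversal gives the other bound. ∎

*Proof of Theorem 3.2.* We maintain a random pair of legs $P,P'$ with associated rates $4\kappa,2\kappa$. Each leg has independent endpoints, called inner and outer, and the two inner endpoints have the same law. Define
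$$\Phi=4\kappa H_{4\kappa}(P)+2\kappa H_{2\kappa}(P').$$
Let $\Delta$ be the mean distance between independent samples of the two outer endpoints.

Start with $\kappa=C\ln m/\varphi^2$. By Cheeger's inequality, the endpoint laws of $R_{4\kappa}$ and $R_{2\kappa}$ are within a factor $1\pm1/m$ of $\mu\times\mu$. Reweight them to have exactly this law. Then $\Phi=O(1/\varphi^2)$, and $\Delta$ is the quantity we want to bound.

In one step, replace $P$ by $\tilde P$, and sample $Z$ from the law of its midpoint. Reweight $\tilde P$ by the likelihood of $Z$ given both endpoints. By the Markov property, its endpoints become independent. Reweight $P'$ by the $\tilde P$-likelihood of $Z$ given the inner endpoint. The inner laws agree again and the outer law of $P'$ is unchanged, so $\mathbb E\Delta$ is preserved.

These reweightings raise the two relative entropies, on average, by at most $2\gamma$ and $\gamma$. They do not lower the mean endpoint entropies. So, with rate $\kappa$ assigned to the new leg, $\Phi$ rises in expectation by at most
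$$4\kappa\gamma-15\kappa^2F=O(1/\varphi^2).$$
Exchange the legs and halve $\kappa$.

After $O(\log\log m)$ steps both rates lie in $[1,4]/(\varphi^2\ln m)$. Then $\mathbb E\Phi=O(D^2)$, where $D=\sqrt{\ln\ln m}/\varphi$ is at most either rate. For a leg $P$ of rate $\kappa'$, apply (A4) with $\xi=D/\kappa'$. Its mean endpoint distance is at most
$$\big(\kappa'H_{\kappa'}(P)+2\kappa'\ln m\big)/D+D.$$
The triangle inequality gives $\mathbb E\Delta=O(D)$. ∎

### 3.2. Rounding

*Proof of Theorem 1.2.* Keep only the last request for each vertex pair, so that $T\le n^2$. Merge parallel edges that first appear at the same level. This leaves at most $n^4$ edges, with multiplicities $c_e$. Let $z$ be an optimal LP solution, of value $V>0$, and put $\varepsilon=V/n^4$.

Cut the edges with $c_e\le\varepsilon$, at total cost at most $V$. Contract those with $c_e\ge2nV$ in every graph that contains them; requests remain at distance at least $1/2$. Replace every other edge by a path of $\lfloor z_en^6\rfloor+1$ unit steps, each of multiplicity $\lceil c_e/\varepsilon\rceil$.

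The total volume is now at most $m=Cn^{10}$, and requests are at distance at least $\Delta=n^6/2$. Each unit edge that we cut accounts for cost at most $\varepsilon$. Set
$$\varphi=C\big(\sqrt{\log\log n}+\log\log 4T\big)/\Delta.$$

**Rounding Procedure.** Go from the largest graph to the smallest, retaining all cuts. At each level, process every unfinished component $U$ as follows.

1. *Sparse cut.* If some $S$ violates Definition 3.1, cut $\delta(S)$ and process the resulting components.
2. *Trimming.* Otherwise, cut out a ball of radius less than $\Delta/2$ that contains at least $3/4$ of the volume and has at most $\varphi\,\mathrm{vol}(U)/T$ boundary edges. This ball is finished for the current level. Process the remainder.

We check that the ball exists. Theorem 3.2 gives a ball of radius $O(\sqrt{\log\log n}/\varphi)$ containing half of the volume. Let $\beta_r$ be the fraction of volume outside radius $r$ around its center. From this radius on, expansion gives $\beta_{r+1}\le\beta_r(1-\varphi\ln(1/\beta_r))$. Thus $\ln(1/\beta_r)$ grows by a factor $1+\varphi$ per step, and $\beta_r\le1/(4T)$ after $O(\log\log 4T)/\varphi$ more steps. One of the next $\lceil1/\varphi\rceil$ radii has the required boundary.

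All requests are separated. Trimming cuts $O(\varphi m/T)$ edges per level. For the sparse cuts, consider $\sum_U\mathrm{vol}(U)\ln\mathrm{vol}(U)$. It never increases, and step 1 decreases it by at least $|\delta(S)|/\varphi$. The total cost is therefore $V+O(\varepsilon\varphi m\log m)=O(V\varphi\Delta\log n)$. ∎

## 4. Nested Partitions of a Torus

Fix a large integer $K$ and let $B=K^{15}$. Number the nodes of the complete $B$-ary tree with $K$ levels by $1,\dots,N$ in preorder. Node $j$ has height $h(j)$, where leaves have height $1$, and its subtree is the interval $[j,\mathrm{end}(j)]$. For a positive integer $\lambda$, put $\lambda_j=\lambda B^{K-h(j)}$.

Give the torus $(\mathbb R/R\mathbb Z)^N$ the Euclidean metric and the uniform probability measure, and divide it into half-open unit cells. A function is *cellular* if it is constant on cells.

DEFINITION 4.1 (Nested labelings). *A nested labeling consists of cellular functions $Y_1,\dots,Y_N$ such that $Y_t$ depends only on $x_1,\dots,x_t$ and determines $Y_{t-1}$. Its sensitivity $\tau_j$ is the mean TV distance between the conditional laws of $Y_{\mathrm{end}(j)}$ given the prefixes*
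$$(x_1,\dots,x_j)\quad\text{and}\quad(x_1,\dots,x_{j-1},x_j+\lambda_j).$$

We measure boundary area in a way that can ignore very thin pieces.

DEFINITION 4.2 (Barriers). *A barrier for a labeling $Y$ is a pair of cellular functions $y,e\ge0$ such that*
$$\int_\pi y+e(x)+e(x')\ge1\tag{4.1}$$
*for every polygonal arc $\pi$ whose ends $x,x'$ have different labels. Let $b_\Lambda(Y)$ be the infimum of $\mathbb Ey+\Lambda\,\mathbb Ee$ over all barriers.*

THEOREM 4.3. *Every nested labeling satisfies*
$$b_{K^{11}/\lambda}(Y_N)\ge\sum_{j=1}^N\frac1{\lambda_j}\Big(\frac{\tau_j^2}{C\ln K}-\frac1K\Big).$$

The following lemma is the inductive step, with lengths rescaled so that $\lambda=1$.

LEMMA 4.4. *Let $Z$ be a circle and $W$ a torus or a point, both divided into cells. Let $Y_0,\dots,Y_B$ be cellular labelings of $Z\times W^B$, where $Y_t$ depends only on $(z,w_1,\dots,w_t)$ and determines $Y_{t-1}$. Let $\tau$ be the mean TV distance between the laws of $Y_B$ given $z$ and given $z+1$.*

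*Suppose that $v_t(\zeta)\in[0,K/B]$ is cellular in $\zeta=(z,w_1,\dots,w_{t-1})$ and that $v_t(\zeta)\le b_{K^{-4}}(Y_t(\zeta,\cdot))$. Then*
$$b_{K^{11}}(Y_B)\ge\sum_{t=1}^B\mathbb Ev_t+\frac{\tau^2}{C\ln K}-\frac1K.$$

*Proof of Theorem 4.3.* Induct on the height of a subtree, keeping $K$ fixed. Rescale so that its root has $\lambda_j=1$. Let $z$ be the root coordinate, and let $w_t$ collect the coordinates of the $t$th child subtree. Take $v_t(\zeta)$ to be the positive part of the inductive bound for that subtree with $\zeta$ fixed. Each height contributes at most $1/B$, so $v_t\le K/B$. Apply Lemma 4.4, and average the squared sensitivities over $\zeta$ using Jensen's inequality. For a leaf, $W$ is a point and $v_t=0$. ∎

The rest of this section proves Lemma 4.4. Fix a barrier $(y,e)$ for $Y_B$, and put
$$X=\mathbb Ey-\sum_t\mathbb Ev_t.$$
We may assume $X\le1$, $\mathbb Ey\le2K$ and $\mathbb Ee\le2K^{-10}$, since otherwise this barrier already costs enough. Set
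$$\delta=K^{-3},\qquad\rho=K^{-8},\qquad\sigma_0=(100\ln K)^{-1/2}.$$
For a real cellular function $f$, let $f_t$ be its average over $w_{t+1},\dots,w_B$.

### 4.1. Threads and Probes

Fix $t$ and the cell of $\zeta$. If $v_t>0$, compactness shows that finitely many constraints (4.1) force barrier cost at least $(1-\delta/2)v_t$ on $W$. By LP duality and scaling, there are finitely many arcs $\pi$ in $W$, with weights $\omega_\pi\ge0$, such that:

* the ends of each arc have different labels $Y_t(\zeta,\cdot)$;
* the total weight is $(1-\delta)v_t$;
* a cell of measure $m$ contains weighted length at most $(1-\delta/2)m$ and endpoint weight at most $K^{-4}m$.

Parametrize each arc by length, and extend it by resting for time $3$ at both ends. Call the result a *thread*. The weighted time spent in a cell is still at most the cell's measure.

A *stage-$t$ probe* is a piecewise linear curve $p:[0,\rho]\to Z\times W^t$ of speed at most $1$. Its *price* is
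$$q(p)=\int_0^\rho y_t(p(a))\,da+e_t(p(0))+e_t(p(\rho)).$$
A *test* is a $[0,1]$-valued function $F$ of $Y_B$. Write $S(p)=F_t(p(\rho))-F_t(p(0))$. Averaging (4.1) over the remaining coordinates gives
$$|S(p)|\le q(p),\qquad\text{and}\qquad q(p)\ge1\ \text{ if }Y_t(p(0))\ne Y_t(p(\rho)).\tag{4.2}$$
We use the same formulas for $q$ and $S$ on faster curves.

The next lemma finds a wall on each thread, together with the slope at which a probe should follow that wall.

LEMMA 4.5. *Let $p$ be a stage-$(t-1)$ probe and $\pi$ a thread for $\zeta=p(0)$. There are an interval $I$, within distance $1$ of the unextended parameter range, and a slope $|\sigma|\le\sigma_0$ with the following properties. Put*
$$p^s(a)=(p(a),\pi(s+\sigma a)),\qquad Q=\int_Iq(p^s)\,ds,\qquad x=Q-(1-6\delta)\rho.$$
*Then $x\ge0$, and for every test,*
$$\rho\sigma^2\le Cx,\qquad\Big|\int_IS(p^s)\,ds\Big|\le Cx/\sigma_0,\qquad|I|\le CQ/\delta.$$

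*Proof.* Call $s$ *light* if the probe $a\mapsto(p(a),\pi(s))$ has price at most $\delta$.

Suppose that an end of $\pi$ is not light. Take $\sigma=0$, and let $I$ be a resting interval of length $2\rho/\delta$ at that end. Then $Q\ge2\rho$ and $x\ge Q/2$, and the claims follow from (4.2).

Otherwise both ends are light. Choose light points $s_-<s_+$ with different labels $L_\pm=Y_t(p(0),\pi(s_\pm))$, such that the light points between them have measure at most $\rho$. Let $I=[s_--\rho,s_++\rho]$. Let $D$ be the change, from $a=0$ to $a=\rho$, in the measure of
$$\{s\in[s_-,s_+]:Y_t(p(a),\pi(s))=L_+\}.$$
Let $\sigma$ be $-D/\rho$, clipped to $[-\sigma_0,\sigma_0]$. The parallelogram $\mathcal P=\{(a,s+\sigma a):a\in[0,\rho],\ s\in I\}$ contains the rectangle $\mathcal R=[0,\rho]\times[s_-,s_+]$. Consequently $|I|\le3\rho+Q/\delta$.

Fix $w_{>t}$. Pull $y,e,Y_B$ back to $\mathcal P$ under the $1$-Lipschitz map $(a,s)\mapsto(p(a),\pi(s),w_{>t})$. For each label $L$ of $Y_B$, define
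$$u_L(\xi)=\Big(\tfrac12-\inf_{\xi':\,Y_B(\xi')=L}\big[e(\xi')+\mathrm{dist}_y(\xi',\xi)\big]\Big)^+,$$
where $\mathrm{dist}_y$ is distance inside $\mathcal P$ with length density $y$. By (4.1), at most one $u_L$ is positive at each point, and
$$\sum_L|\nabla u_L|\le y\ \text{ a.e.},\qquad\sum_L\big|u_L-\tfrac12\mathbf 1[Y_B=L]\big|\le2e.\tag{4.3}$$

Let $u_\pm$ correspond to the labels at $(0,s_\pm)$. These labels refine $L_\pm$, so they are distinct. Define
$$n_\pm=(\alpha_\pm,\beta_\pm)=\int_{\mathcal R}\nabla u_\pm,\qquad r=\int_{\mathcal P}y-|n_+|-|n_-|.$$
By (4.3), $r$ bounds the total gradient mass of all other $u_L$ on $\mathcal P$, together with that of $u_\pm$ outside $\mathcal R$.

Let $\epsilon$ be the integral of $e$ over the sides $a=0$ and $a=\rho$ of $\mathcal P$. Sum the second inequality of (4.3) over the labels that refine $L_+$, and separately over the others. This gives
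$$|\alpha_\pm\mp D/2|\le r+2\epsilon.\tag{4.4}$$

Let $\eta_\pm=e(0,s_\pm)+\int_0^\rho y(a,s_\pm)\,da$ and $\eta=\eta_++\eta_-$. On the line $s=s_\pm$ we have $u_\pm\ge\frac12-\eta_\pm$ and $u_\mp\le\eta_\pm$. Therefore
$$\rho(\tfrac12-\eta)\le\pm\beta_\pm\le\rho/2.\tag{4.5}$$

Put $\psi(v)=v^2/(|v|+\rho)$, so that $|n_+|\ge|\beta_+|+\psi(\alpha_+)$. Now average over $w_{>t}$. We have $Q=\mathbb E[\int_{\mathcal P}y+\epsilon]$, and lightness gives $\mathbb E\eta\le2\delta$. Hence
$$x\ge\mathbb E\big[r+\epsilon+\rho\eta+\psi(\alpha_+)\big]\ge0.$$
The function $\psi$ is $1$-Lipschitz and satisfies $\psi(2v)\le4\psi(v)$. So (4.4) gives $\psi(D)\le Cx$. This implies $\rho\sigma^2\le Cx$ and $|D+\sigma\rho|\le Cx/\sigma_0$. Also $Q\ge\rho/2$, which proves the bound on $|I|$.

Finally, by (4.3), the integral $\int_IS(p^s)\,ds$ is within $4\mathbb E\epsilon$ of
$$2\,\mathbb E\sum_LF(L)\int_{\mathcal P}(\partial_a+\sigma\partial_s)u_L.$$
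By (4.4) and (4.5), this has absolute value at most $C\,\mathbb E[r+\epsilon+\rho\eta]+2|D+\sigma\rho|\le Cx/\sigma_0$. ∎

### 4.2. A Random Probe

Choose $z$ uniformly and start with $p_0(a)=z+a/2$. Retire immediately if $Y_0$ differs at the ends of $p_0$. Until retirement, perform the following steps for $t=1,\dots,B$.

1. *Locating the walls.* Apply Lemma 4.5 to $p_{t-1}$ and each of its threads, obtaining $I_\pi,\sigma_\pi,Q_\pi,x_\pi$. Put
$$\xi_t=\sum_\pi\omega_\pi\sigma_\pi^2,\qquad A_t=1+\sum_{i\le t}\xi_i,\qquad\ell_t=\sigma_0^2/A_t.$$
Let $\chi_\pi$ equal $1$ on $I_\pi$, fall linearly to $0$ on two adjacent *ramps* of length $\ell_t$, and vanish elsewhere.

2. *Extending the probe.* Choose $(\pi,s)$ with density $\omega_\pi\,ds$, and set
$$p_t(a)=\big(p_{t-1}(a),\ \pi(s+a\sigma_\pi\chi_\pi(s))\big),\qquad J_t(a)=1+a\sigma_\pi\chi_\pi'(s).$$
With the remaining probability, append a constant point and set $J_t=1$. Choose this point so that, overall, the new coordinate of $p_t(0)$ lies in a uniformly random cell.

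3. *Retiring.* Retire for the first applicable reason:
   - (a) $s\in I_\pi$;
   - (b) $Y_t$ differs at the ends of $p_t$;
   - (c) more than $K^2$ stages have selected a ramp, or the sum of $\sigma_\pi^2$ over those stages exceeds $1/2$.

Let $t^*$ be the last stage performed. The squared speed is always at most $1/4+1/2+\sigma_0^2$, so every $p_t$ is a probe.

We have $A_t\le1+K$. The two sums in (c) have total conditional means at most $K$ and $\sum_t2\ell_t\xi_t\le2\sigma_0^2\ln(1+K)$, respectively. Their increments are at most $1$ and $\sigma_0^2$. Thus (A1) gives
$$\Pr[\text{(c)}]\le K^{-40}.\tag{4.6}$$

Also $|J_t-1|\le K^{-6}$, and $J_t=1$ outside the ramps. Hence $\Pi_t=J_1\cdots J_t$ stays within $1\pm\delta/2$. The map $s\mapsto s+a\sigma_\pi\chi_\pi(s)$ is a bijection of the parameter interval with derivative $J_t(a)$. Changing variables shows that, for every cellular $f$ and every $a$,
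$$\Pi_t(a)\,f_t(p_t(a))\quad\text{is a martingale in }t,\text{ stopped at }t^*.\tag{4.7}$$

### 4.3. Analysis

*Proof of Lemma 4.4.* We first bound prices and then compare label laws.

**Prices.** By (4.7),
$$\mathbb Eq(p_{t^*})\le(1+\delta)(\rho\,\mathbb Ey+2\,\mathbb Ee)=O(K^{-7}).$$
Count retirement at stage $0$ as reason (b). By (4.2),
$$\mathbb Eq(p_{t^*})\ge\mathbb E\sum_{t\le t^*}\sum_\pi\omega_\pi Q_\pi+\Pr[\text{(b)}].$$
Since $|I_\pi|\le CQ_\pi/\delta$, the total probability of retirement is $O(K^{-4})$. Before retirement, starting cells are sampled uniformly. So
$$\mathbb E\sum_{t\le t^*}v_t(p_{t-1}(0))\ge\sum_t\mathbb Ev_t-O(K^{-3}).$$
Substitute $Q_\pi=(1-6\delta)\rho+x_\pi$ and subtract. With $X'=X+CK^{-2}\le2$, we obtain
$$\mathbb E\sum_{t\le t^*}\sum_\pi\omega_\pi x_\pi+\Pr[\text{(b)}]\le\rho X'.\tag{4.8}$$
In particular $X'\ge0$ and $\mathbb E\sum_{t\le t^*}\xi_t\le CX'$.

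**Label laws.** Given $z$, choose a test for which $S(p_0)$ equals the TV distance between the label laws at $z$ and $z+\rho/2$. A probe that never retires has $S(p_B)=0$. By Lemma 4.5, (4.6) and (4.8),
$$|\mathbb ES(p_{t^*})|\le C\rho X'/\sigma_0+K^{-40}.\tag{4.9}$$

It remains to bound the drift of $S(p_t)$. Let $\mathbb E_{t-1}$ denote expectation given the history before stage $t$, and put
$$\Gamma_t=F_t(p_t(\rho))-F_{t-1}(p_{t-1}(\rho)),\qquad V_t=\mathbb E_{t-1}\Gamma_t^2.$$
By (4.7) at $a=0$ and $a=\rho$, the drift at stage $t$ is $-\mathbb E_{t-1}[(J_t(\rho)-1)\Gamma_t]$. Moreover,
$$\mathbb E_{t-1}(J_t(\rho)-1)^2=2\rho^2\xi_t/\ell_t=2\rho^2\xi_tA_t/\sigma_0^2.$$

The bounded process $\Pi_t(\rho)F_t(p_t(\rho))^2$ has conditional increments $\Pi_{t-1}(\rho)\,\mathbb E_{t-1}[J_t(\rho)\Gamma_t^2]\ge V_t/2$. Therefore $\mathbb E_{i-1}\sum_{i\le t\le t^*}V_t\le C$ for every $i$. Since $\xi_i$ is known before stage $i$, it follows that
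$$\mathbb E\sum_{t\le t^*}A_tV_t\le C\Big(1+\mathbb E\sum_{i\le t^*}\xi_i\Big)\le C.$$
Cauchy–Schwarz now bounds the total drift:
$$|\mathbb ES(p_{t^*})-\mathbb ES(p_0)|\le\frac{C\rho}{\sigma_0}\,\mathbb E\sum_{t\le t^*}\sqrt{\xi_tA_tV_t}\le\frac{C\rho\sqrt{X'}}{\sigma_0}.$$

Combine this with (4.9), and add $2/\rho$ consecutive shifts of $z$. We get $\tau\le C\sqrt{X'}/\sigma_0+K^{-30}$. Hence $X\ge\tau^2/(C\ln K)-1/K$. ∎

## 5. Lower Bound for Priority Multicut

Given large $n$, choose $K=\lfloor c\log\log n/\log\log\log n\rfloor$, with $c$ small enough that the tree of Section 4 has $N\le(\log n)^{1/4}$ nodes. Put
$$\lambda=K^{11}100^N,\qquad s=\Big\lfloor\frac{c\log n}{KN}\Big\rfloor\ge N,\qquad s_j=sB^{h(j)-1}.$$
The product $D=\lambda_js_j=\Theta(\lambda\log n/K)$ does not depend on $j$. The *chain* of a leaf consists of the leaf and its ancestors.

### 5.1. The Instance

**Factors.** For node $j$, take a $d$-regular expander on $d^{4s_j}$ vertices, and direct each edge both ways. Replace each arc by a directed path of $\lambda_j$ points, called a *cable*. Join the last point of each cable entering a vertex to the first point of every cable leaving it. Call this digraph $X_j$, and let $\mathrm{dist}_j$ be its undirected distance.

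A $+1$ step goes to a random successor, a $-1$ step to a random predecessor, and a $0$ step stays put. Each preserves the uniform distribution.

**Modes.** Take a graph $M$ from (E3) with $\Theta(10^N)$ vertices. Split it into an expander $M_0$ and a perfect matching. For each matching edge $\mu\mu'$, choose a vector $g(\mu)=-g(\mu')\in\{-1,0,1\}^N$.

Let $b=\Theta(N)$ be an integer below the girth of $M$. For a walk in $M$, let $S_j(i)$ be the sum of $g_j(\mu)$ over the matching steps $\mu\to\mu'$ among its first $i$ steps.

LEMMA 5.1. *The vectors can be chosen so that each element of $\{-1,0,1\}^N$ occurs at a fraction at least $3^{-N}/2$ of the modes, and every $b$-step walk and every chain satisfy*
$$\sum_{j\in\mathrm{chain}}\max_{i\le b}|S_j(i)|\le C\sqrt K\,b.$$

*Proof.* Choose them uniformly and independently. The first property holds with high probability by (A2).

Fix a walk and a chain, and fix a time and a sign for each node of the chain. The walk lies in a tree, so repeated traversals cancel. The resulting signed sum has at most $Kb$ independent centered terms in $[-1,1]$. It exceeds $C\sqrt K b$ with probability at most $e^{-C^2b/2}$. There are at most $|M|\,18^bN(2b+2)^K=e^{O(b)}$ choices, so a union bound applies. ∎

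**Construction.** The vertex set is $M\times\prod_jX_j$.

1. *Ordinary edges.* For $\mu\nu\in M_0$, join $(\mu,x)$ to $(\nu,x)$ with weight $1$. For a matching edge $\mu\mu'$, join $(\mu,x)$ to $(\mu',x')$ with weight equal to the probability that independent steps $g_j(\mu)$ take $x$ to $x'$. Multiply all weights by $d^N$ and represent them by parallel edges. Let $E_0$ be the resulting edge set.
2. *Links.* The graph $G_t$ contains $E_0$, together with a link between every two vertices that agree in $\mu,x_1,\dots,x_t$. Each link has multiplicity $|E_0|+1$. Thus $G_N\subseteq\dots\subseteq G_1$.
3. *Requests.* For each leaf $t$, request in $G_t$ all pairs with $\sum_{j\in\mathrm{chain}(t)}\mathrm{dist}_j(x_j,x'_j)\ge KD/2$.

The logarithm of the vertex count is $O(\sum_js_j)=O(KsB^{K-1})$. For small enough $c$ we can therefore pad with isolated vertices to reach $n$. Keeping each pair only in the largest graph where it is requested gives an equivalent instance with at most $n^2$ requests.

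### 5.2. Analysis

LEMMA 5.2. *In its own graph, every path joining a request has at least $c\sqrt K D$ ordinary edges.*

*Proof.* Links in $G_t$ change neither the mode nor any coordinate on the chain of $t$. Consider $b$ consecutive ordinary steps. They cannot traverse a whole cable, so in factor $j$ they change cables at no more than one base vertex. The cable ends at that vertex are within distance $2$ of each other. Thus the displacement in $X_j$ is at most $3\max_i|S_j(i)|+2$.

By Lemma 5.1, the total displacement on the chain is $O(\sqrt K b)$ per block of $b$ steps. A request needs displacement at least $KD/2$, and $D\gg b$. ∎

Let $Q$ be an optimal multicut. Since $E_0$ is feasible, $Q\subseteq E_0$. Put $p=|Q|/|E_0|$. We transfer $Q$ to the torus.

Choose a uniform mode $\mu_0$. In each factor, independently choose a stationary forward walk $\psi_j(0),\dots,\psi_j(R-1)$. Let $Y_t(x)$ be the component of $G_t\setminus Q$ containing
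$$\big(\mu_0,\psi_1(\lfloor x_1\rfloor),\dots,\psi_N(\lfloor x_N\rfloor)\big).$$
This is a random nested labeling. The parameter $R$ is used only in the analysis, and $o(1)$ below refers to $R\to\infty$.

For uniform $x$ and uniform $g\in\{-1,0,1\}^N$, let $p'=\Pr_{x,g}[Y_N(x)\ne Y_N(x+g)]$. Then
$$\mathbb Ep'\le Cp+o(1).\tag{5.1}$$
Indeed, at the cost of a factor $2$ we may take $g=g(\mu)$ for a uniform mode $\mu$. Unless a coordinate wraps around, we can compare the two labels by changing mode from $\mu_0$ to $\mu$, taking a random ordinary edge over the matching, and returning to mode $\mu_0$. The middle step changes component with probability $O(p)$. By (E2), so do the other two.

LEMMA 5.3. $b_{K^{11}/\lambda}(Y_N)\le Cp'$.

*Proof.* Write $Y=Y_N$, extended periodically. The area of faces separating different labels, per unit volume, is some $a\le N3^Np'$. Put $r=10^N$, and let $\xi$ have density $\kappa(\xi)\propto\exp(-\|\xi\|_1/r)$. Define
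$$f_L(x)=\Pr[Y(x+\xi)=L],\qquad q(x)=\Pr_{\xi,g}[Y(x+\xi)\ne Y(x+\xi+g)].$$
Let $A(x)$ be the integral of $\kappa(\cdot-x)$ over all separating faces. Then $\mathbb Eq=p'$ and $\mathbb EA=a$.

Each partial derivative of $f_L$ is a signed integral of this kernel over separating faces. So for $v\in[-1,1]^N$,
$$\|\nabla f_L(x+v)-\nabla f_L(x)\|_1\le2NA(x)/r.$$
Consequently $\mathbb E_g|g\cdot\nabla f_L(x)|\le q(x)+2NA(x)/r$. By (A3), throughout the cell of $x$ and for every $L$,
$$\|\nabla f_L\|_2\le C\big(q(x)+NA(x)/r\big).$$
Let $y$ be the cell average of the right-hand side. Then $\mathbb Ey\le Cp'$.

Let $e$ be the cell supremum of $\Pr[Y(x+\xi)\ne Y(x)]$. It is at most twice the cell average, so $\mathbb Ee\le2ra$. Along an arc from a point $x$ of label $L$ to a point $x'$ of another label, $f_L$ falls by at least $1-e(x)-e(x')$. Hence $(y,e)$ is a barrier. Finally, $(K^{11}/\lambda)\cdot2ra\le p'$. ∎

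LEMMA 5.4. *For large $R$, we have $\sum_j\mathbb E\tau_j^2/\lambda_j\ge cK/\lambda$.*

*Proof.* Fix a leaf $t$ and a representative in each component of $G_t\setminus Q$. For $j$ on the chain of $t$, let $\beta_j$ be the probability that a uniform vertex is within distance $D$ of its representative in factor $j$. Since $Q$ separates all requests, $\sum_{j\in\mathrm{chain}}\beta_j\ge K/2$.

Condition on $\mu_0$, on the walks other than $\psi_j$, and on $x_1,\dots,x_{j-1}$. For $a\in X_j$, let $\pi_a$ be the law of $Y_{\mathrm{end}(j)}$ when factor $j$ takes the value $a$. This label determines $Y_t$, and hence the representative.

Choose $a$ uniformly, and let $a'$ be the point at the same position on an independent uniform cable. A ball of radius $D$ meets at most $4d^{2s_j+2}$ cables, which is less than a quarter of them. Testing whether the representative is within distance $D$ of $a$ gives, after averaging the conditioning,
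$$\mathbb E\,\mathrm{TV}(\pi_a,\pi_{a'})\ge\beta_j-1/4.$$

A forward walk of $\lambda_j$ steps keeps its position along the cable and moves to a random succeeding cable. The succession graph on cables also satisfies (E2). To see this, choose one outgoing cable at each base vertex. Every cable is adjacent to a chosen cable, and chosen cables of adjacent vertices are joined by paths of length at most three, with bounded congestion.

Therefore $\mathbb E\tau_j\ge c(\beta_j-1/4)-o(1)$. Cauchy–Schwarz gives $\sum_{j\in\mathrm{chain}}\mathbb E\tau_j^2\ge cK$. Now average over leaves, noting that node $j$ lies on a fraction $\lambda/\lambda_j$ of the chains. ∎

*Proof of Theorem 1.1.* We have $\sum_j1/\lambda_j=K/\lambda$. Theorem 4.3, Lemmas 5.3 and 5.4, and (5.1) give $p\ge cK/(\lambda\ln K)$ as $R\to\infty$.

By Lemma 5.2, length $C/(\sqrt K D)$ on ordinary edges and length $0$ on links is feasible for the LP. The gap is therefore at least
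$$cp\sqrt K D\ge c\log n\,\frac{\sqrt K}{\ln K}.$$
Substituting the value of $K$ completes the proof. ∎

COROLLARY 5.5. *There are a decreasing sequence of $n$-vertex undirected graphs with edge lengths $\ell_e\in\{0,1\}$, and a number $\Delta$, with the following property. Consider any random sequence of successively finer partitions whose clusters have diameter less than $\Delta$ in the current graph. Suppose that each edge is cut at some time while it is present with probability at most $\beta\ell_e/\Delta$. Then $\beta$ obeys the lower bound of Theorem 1.1.*

*Proof.* Use $G_1,\dots,G_N$, with length $0$ on links and $1$ on ordinary edges, and take $\Delta$ from Lemma 5.2. Almost surely the cut ordinary edges form a priority multicut. So $\beta/\Delta\ge p$. ∎

## 6. Concurrent Priority Flows

*Proof of Theorem 1.3.* Start with a cycle on $\mathbb Z_W$, where $W=d\,2^{J+1}$. For $j=1,\dots,J$, put $\ell_j=2^{J-j}$ and let $A_j$ be the set of odd multiples of $\ell_j$. These sets are disjoint.

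Divide $A_j$ into $2^j$ blocks of $d$ consecutive points. Realize an expander from (E1) on the blocks by a perfect matching of $A_j$. Each matching edge is a link of multiplicity $W$. Level $j$ consists of the cycle and the links on $A_1,\dots,A_j$. Its requests are $(a,a+u_j)$ for $a\in A_j$, where $u_j$ is a multiple of $2\ell_j$ to be chosen.

**Flow.** Give cycle edges length $1$ and links length $0$. At level $j$, all link ends are multiples of $\ell_j$, and each has one link. So a ball of radius $r\ell_j$ contains at most $C^{r+1}$ points of $A_j$. By averaging, for every large enough $j$ some $u_j$ gives mean request distance at least $cj\ell_j$. The sum of all request distances is then $\Omega(WJ^2)$. The total edge length is $W$, so the flow value is $O(1/J^2)$.

**Cuts.** The total demand is less than $W$, so a cut containing a whole link has sparsity at least $1$. Consider any other cut $Q$. Its cycle edges divide the cycle into at most $|Q|$ arcs. Call an arc *long* at level $j$ if it contains at least $L=8d^2/\alpha+4d$ points of $A_j$, and *short* otherwise.

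Take a level-$j$ component containing at most half of $A_j$. Suppose that it has $a$ points of $A_j$ in long arcs and $a'$ in short arcs. Let $S$ be the set of blocks lying wholly within one of its long arcs. All but at most $2da/L$ of the $a$ points belong to these blocks, so $|S|\ge a/(2d)$.

At least $\alpha a/(2d)$ links leave $S$, and they end at distinct points of the same component. Hence $\alpha a/(2d)\le a'+2da/L$, which gives $a\le Ca'$.

Every separated request has an end in such a component. The demand separated at level $j$ is therefore at most $C$ times the number of points of $A_j$ in short arcs. If $j$ is the last level at which an arc is short, that arc contains at most $2L+1$ points of $A_1\cup\dots\cup A_j$. So the total separated demand is $O(|Q|)$.

The minimum sparsity is thus $\Omega(1)$. Since $k=\Theta(W)$ and $J=\Theta(\log k)$, the theorem follows. ∎

## 7. Conclusion

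With logarithmically many priority levels, the multicut gap in undirected graphs is $\log n\,(\log\log n)^{1/2+o(1)}$, and the concurrent flow-cut gap can be $\Omega(\log^2n)$. It remains open whether an unrestricted number of levels raises the exponent $1/2$, whether Theorem 1.2 has a polynomial-time version, and whether the concurrent gap needs any $\log\log$ factor.

## REFERENCES

[1] N. Ailon and M. Charikar, *Fitting tree metrics: Hierarchical clustering and phylogeny*, SIAM J. Comput., 40 (2011).

[2] A. Antoniadis, S. Im, R. Krishnaswamy, B. Moseley, V. Nagarajan, K. Pruhs, and C. Stein, *Hallucination helps: Energy efficient virtual circuit routing*, SIAM J. Comput., 49 (2020).

[3] Y. Bartal, N. Fandina, and S. W. Umboh, *Online probabilistic metric embedding: A general framework for bypassing inherent bounds*, in SODA, 2020.

[4] K. Bringmann, N. Fischer, B. Haeupler, and R. Latypov, *Near-optimal directed low-diameter decompositions*, arXiv:2502.05687, 2025.

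[5] S. Chechik and T. Zhang, *Dynamic low-stretch spanning trees in subpolynomial time*, in SODA, 2020.

[6] E. B. Davies, *Large deviations for heat kernels on graphs*, J. London Math. Soc., 47 (1993).

[7] G. Even, J. Naor, S. Rao, and B. Schieber, *Divide-and-conquer approximation algorithms via spreading metrics*, J. ACM, 47 (2000).

[8] N. Garg, V. V. Vazirani, and M. Yannakakis, *Approximate max-flow min-(multi)cut theorems and their applications*, SIAM J. Comput., 25 (1996).

[9] B. Haeupler, R. Hladík, S. Wang, and Z. Zhang, *Stronger directed low-diameter decompositions with sub-logarithmic diameter and separation*, arXiv:2509.24565, 2025.

[10] M. Hajiaghayi, *Logarithmic embeddings into probabilistic spanning trees for distances and capacities*, arXiv:2611.05189, 2026.

[11] S. Hoory, N. Linial, and A. Wigderson, *Expander graphs and their applications*, Bull. Amer. Math. Soc., 43 (2006).

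[12] G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson, *Spherical cubes and rounding in high dimensions*, in FOCS, 2008.

[13] C. Léonard, *A survey of the Schrödinger problem and some of its connections with optimal transport*, Discrete Contin. Dyn. Syst., 34 (2014).

[14] N. Linial, E. London, and Y. Rabinovich, *The geometry of graphs and some of its algorithmic applications*, Combinatorica, 15 (1995).

[15] A. Lubotzky, R. Phillips, and P. Sarnak, *Ramanujan graphs*, Combinatorica, 8 (1988).

[16] A. Mielke, M. A. Peletier, and D. R. M. Renger, *On the relation between gradient flows and the large-deviation principle, with applications to Markov chains and diffusion*, Potential Anal., 41 (2014).

[17] C. H. Papadimitriou and M. Yannakakis, *Optimization, approximation, and complexity classes*, J. Comput. System Sci., 43 (1991).

[18] R. Raz, *A counterexample to strong parallel repetition*, SIAM J. Comput., 40 (2011).

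[19] P. D. Seymour, *Packing directed circuits fractionally*, Combinatorica, 15 (1995).

## Appendix A. Probabilistic Inequalities

**(A1)** Suppose that adapted variables lie in $[0,M]$ and their conditional means always sum to at most $m$. Then their sum exceeds $u$ with probability at most $e^{(2m-u)/M}$. This follows from $e^x\le1+2x$ on $[0,1]$.

**(A2)** (Hoeffding.) A sum of $m$ independent centered variables in $[-1,1]$ exceeds $u$ with probability at most $e^{-u^2/(2m)}$.

**(A3)** (Khintchine.) For uniform $g\in\{-1,0,1\}^N$ and any $v\in\mathbb R^N$, we have $\mathbb E|g\cdot v|\ge c\|v\|_2$.

**(A4)** On a connected graph of volume at most $m$, every path law $P$ and every $0<\xi\le1$ satisfy
$$\xi\,\mathbb E_P\,\mathrm{dist}(X_0,X_1)\le\mathrm{KL}(P\|R_\kappa)+\ln m+\kappa\xi^2.$$
Indeed, Davies's bound [6] gives
$$R_\kappa[X_0=u,X_1=v]\le\sqrt{\mu(u)\mu(v)}\,\exp\big(-\xi\,\mathrm{dist}(u,v)+\kappa(\cosh\xi-1)\big).$$
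Hence $\mathbb E_{R_\kappa}e^{\xi\,\mathrm{dist}(X_0,X_1)}\le me^{\kappa\xi^2}$. The claim follows from the variational inequality $\mathbb E_Pf\le\mathrm{KL}(P\|R_\kappa)+\ln\mathbb E_{R_\kappa}e^f$.
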